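# LARGE SAMPLE COVARIANCE MATRICES WITH STRONGLY MIXING COLUMNS: THE EXACT MIXING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bai and Zhou (2008) found the limiting spectral distribution of a sample covariance matrix with independent columns and concentrated quadratic forms, when dimension and sample size grow proportionally. We replace independence by strong mixing. Suppose that columns at each fixed lag are asymptotically orthogonal on the spectral subspaces of the population matrix. Then the same limit holds in probability if the mixing coefficients are bounded, uniformly in the dimension, by a non-increasing sequence with $\sum a(m)/m<\infty$. For triangular arrays this rate is exact. Whenever the series diverges, there is an array of standard normal, asymptotically orthogonal columns, not necessarily stationary, which mixes at that rate and whose spectral distribution collapses to zero. The orthogonality condition is necessary when the population matrix is the identity. We also treat serially correlated columns with concentrated bilinear forms and a bounded spectral density satisfying a tail condition.

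**Key words and phrases:** Limiting spectral distribution, Markov chains, quadratic forms, sample covariance matrices, strong mixing.

## 1. Introduction

For each $n$, let $X_1,\dots,X_n$ be random vectors in $\mathbb C^p$, $p=p(n)$, and put
$$r_k=n^{-1/2}X_k,\qquad B_n=\sum_{k=1}^n r_kr_k^*.$$
The columns $X_k$ may be dependent. For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$. The strong mixing coefficients of the columns are
$$\alpha_n(m)=\max_{k\le n-m}\alpha\big(\sigma(X_1,\dots,X_k),\sigma(X_{k+m},\dots,X_n)\big),$$
with $\alpha_n(m)=0$ for $m\ge n$.

The study of the limiting spectral distribution (LSD) of $B_n$ began with Marčenko and Pastur (1967). Silverstein (1995) treated linear transforms of i.i.d. entries. Bai and Zhou (2008) showed that the coordinates of a column may be dependent, provided that its quadratic forms concentrate in $L^2$, the population matrix is bounded, and different columns are independent. Yaskov (2014; 2022, Theorem 2.1) weakened the first two requirements, and Yaskov (2016) gave necessary and sufficient conditions for i.i.d. isotropic columns. Unequal population matrices appear in Mei, Wang and Yao (2021), and local laws in Ma and Misiakiewicz (2026).

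The results we know for dependent columns need more structure than strong mixing provides. Some assume that the data are generated from independent innovations: see Banna, Merlevède and Peligrad (2013), Liu, Aue and Paul (2015), Deitmar (2026), and Banna, Dabo and Merlevède (2026). Banna (2014) considers functionals of a $\beta$-mixing sequence, and Van Werde and Sanders (2023) consider $\psi$-mixing Markov chains. Closest to our setting are Yaskov (2014, Theorem 3.1), on $m$-dependent columns, and Yaskov (2015, Lemma 3.6), where $X_k^*BX_k$ must concentrate even when $B$ depends on all earlier columns.

Strong mixing gives no dimension-free coupling with independent blocks (Dehling (1983)), and its covariance inequality loses a factor $\sqrt p$ on a quadratic form whose matrix depends on the past. We show that a logarithmic rate is nevertheless enough, and we determine exactly which rates suffice. The main new argument is an induction that alternates between the two directions of time.

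We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_1,\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. Scalars also denote multiples of the identity $\mathbf I$. The empirical spectral distribution of $A$ is $F^A$, and $m_n(z)=p^{-1}\operatorname{tr}(B_n-z)^{-1}$. For $h\ge0$ and non-random matrices $A=A_n$, we say that $\mathrm C_h(A)$ holds if
$$\frac1n\sum_{k=1}^{n-h}\ \sup_{\|B\|\le1}E\min\Big\{1,\frac1n\big|X_k^*BX_{k+h}-\operatorname{tr}BA\big|\Big\}\to0,$$
the supremum being over non-random $B$. Finally, $F_{c,H}$ is the LSD of Silverstein (1995), whose Stieltjes transform satisfies
$$m=\int\frac{dH(t)}{t(1-c-czm)-z}.\tag{1.1}$$

**Theorem 1.1.** *Let $T=T_n$ be non-random and non-negative definite, and suppose the following.*

1. *$\mathrm C_0(T)$ holds.*
2. *$p/n\to c\in(0,\infty)$.*
3. *$F^T$ converges weakly to a probability distribution $H$.*
4. *$\lim_{i\to\infty}\limsup_{n}\sum_{j\ge i}\alpha_n(2^j)=0$.*
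5. *For all fixed $h\ge1$ and $t\ge0$,*
$$\frac1n\sum_{k=1}^{n-h}E\min\Big\{1,\frac1n\big|X_k^*1_{[0,t]}(T)X_{k+h}\big|\Big\}\to0 .$$

*Then $F^{B_n}\to F_{c,H}$ weakly in probability. If $T=\mathbf I$ and conditions 1–4 hold, condition 5 is also necessary for this convergence.*

**Corollary 1.1.** *Under conditions 1–3, $\alpha_n(1)\to0$ implies condition 5. In particular, conditions 1–3 and $\alpha_n(1)=o(1/\log n)$ imply $F^{B_n}\to F_{c,H}$ in probability.*

**Remark 1.1.** For independent columns, the martingale argument in Step 1 of Bai and Zhou's proof, which needs no moments, upgrades the convergence to almost sure convergence. This recovers their Theorem 1.1. No such upgrade is possible in general. Independently for each $n$, let the columns be i.i.d. standard normal with probability $1-1/n$, and all equal to one standard normal vector otherwise. Then $\alpha_n(1)=O(1/n)$, but $B_n$ has rank one infinitely often.

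The next theorem shows that the mixing rate cannot be relaxed.

**Theorem 1.2.** *Let $p/n\to c\in(0,\infty)$. Let $a_n:\mathbb N\to(0,1]$ be non-increasing functions with $a_n(1)\to0$ and $\sum_{2^j\le n}a_n(2^j)\to\infty$. There is an array of columns, each standard normal in $\mathbb R^p$, such that $\alpha_n(m)\le a_n(m)$ for all $n,m$,*
$$\max_{k\ne l}\ \sup_{\|B\|\le1}E|X_k^*BX_l|^2=o(n^2),$$
*and $F^{B_n}$ converges in probability to the point mass at $0$.*

**Corollary 1.2.** *Let $a(m)\ge0$ be non-increasing. The convergence $F^{B_n}\to F_{c,H}$ in probability holds for every array satisfying conditions 1, 2, 3, 5 and $\sup_n\alpha_n(m)\le a(m)$ if and only if*
$$\sum_{m\ge1}\frac{a(m)}m<\infty .$$

Thus the rate $(\log m)^{-1-\epsilon}$ suffices and the rate $1/\log m$ does not. We do not know whether the counterexample can be made stationary.

For serially correlated columns, (1.1) is replaced by a matrix equation.

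**Theorem 1.3.** *Let $S_n(\theta)$, $\theta\in[0,1]$, be measurable non-negative definite $p\times p$ matrices with $\|S_n(\theta)\|\le\tau$, and let $T_h=\int_0^1e^{2\pi \mathrm ih\theta}S_n(\theta)\,d\theta$. Assume conditions 2 and 4, $\mathrm C_h(T_h)$ for every $h\ge0$, and*
$$\lim_{\ell\to\infty}\limsup_n\frac1n\sum_{|h|>\ell}\|T_h\|_2^2=0.\tag{1.2}$$
*For each $\eta>0$, the equation*
$$D^{-1}=\eta+\int_0^1\frac{S_n(\theta)\,d\theta}{1+n^{-1}\operatorname{tr}S_n(\theta)D}\tag{1.3}$$
*has a unique positive definite solution $D_n(\eta)$, and $m_n(-\eta)-p^{-1}\operatorname{tr}D_n(\eta)\to0$ in probability. If $p^{-1}\operatorname{tr}D_n(\eta)$ converges for every $\eta>0$, then $F^{B_n}$ converges in probability to the distribution whose Stieltjes transform at $-\eta$ is that limit.*

Section 2 gives two applications, and Section 3 contains the proofs.

## 2. Applications

### 2.1. Columns sampled along a Markov chain

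For each $n$, let $X_k=f_n(\xi_k)$, where $(\xi_k)$ is a stationary Markov chain whose state space and law may depend on $n$. Let $\lambda_n$ be the norm of its transition operator on centred square-integrable functions. The Markov property gives $\alpha_n(m)\le\lambda_n^m$. Theorem 1.1 and Corollary 1.1 therefore yield the following.

**Theorem 2.1.** *Assume conditions 1–3 and $\sup_n\lambda_n<1$. If condition 5 holds, in particular if $\lambda_n\to0$, then $F^{B_n}\to F_{c,H}$ in probability. If $T=\mathbf I$, this convergence holds if and only if $X_1^*X_{1+h}/n\to0$ in probability for every $h\ge1$.*

No bound on the mixing time in total variation is required. Condition 1 concerns only the law of $X_1$, so any verification of it made for independent sampling can be used unchanged.

### 2.2. Nonlinear functions of a vector autoregression

Let $Z_{k+1}=AZ_k+(\mathbf I-AA^T)^{1/2}\varepsilon_{k+1}$ be stationary in $\mathbb R^d$, with i.i.d. standard normal innovations and $\|A\|\le\lambda<1$. Let $X_k=f(Z_k)$, where $f:\mathbb R^d\to\mathbb R^p$ is $1$-Lipschitz and $Ef(Z_1)=0$. Here $d,A,f$ may depend on $n$, while $\lambda$ is fixed.

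**Theorem 2.2.** *If $p/n\to c\in(0,\infty)$, the conclusions of Theorem 1.3 hold with $S_n$ the spectral density of $(X_k)$.*

Indeed, the maximal correlation of jointly normal vectors is their largest canonical correlation (Kolmogorov and Rozanov (1960)). For $Z_k$ and $Z_{k+m}$ it is at most $\lambda^m$, so $\alpha_n(m)\le\lambda^m$. The Gaussian Poincaré inequality gives $\|T_0\|\le1$, and hence $\|T_h\|\le\lambda^{|h|}$. This bounds $S_n$ and proves (1.2). The same inequality, applied to $(Z_k,Z_{k+h})$, gives $\operatorname{Var}(X_k^TBX_{k+h})=O(p)$ for $\|B\|\le1$, which implies $\mathrm C_h(T_h)$.

## 3. Proofs of the Theorems and Corollaries

### 3.1. Preliminaries

The first lemma is the Hilbert space covariance inequality of Dehling and Philipp (1982). We use it for Hermitian matrices with the inner product $\operatorname{tr}AB$.

**Lemma 3.1.** *If $\xi,\zeta$ are random vectors in a Euclidean space with $\|\xi\|\le u$ and $\|\zeta\|\le v$, then*
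$$|E\langle\xi,\zeta\rangle-\langle E\xi,E\zeta\rangle|\le8uv\,\alpha(\sigma(\xi),\sigma(\zeta)).$$

**Proof.** By approximation, we may take $\xi,\zeta$ constant on the cells of finite partitions $(A_i)$, $(B_j)$. The numbers $\mu_{ij}=P(A_i\cap B_j)-P(A_i)P(B_j)$ satisfy $|\sum\mu_{ij}s_it_j|\le4\alpha$ for all signs $s_i,t_j$. Now apply Grothendieck's inequality, whose real constant is less than $2$. ∎

For $D>0$ and $A=RR^*\ge0$, define
$$V_D(A)=A(1+DA)^{-1}=R(1+R^*DR)^{-1}R^*,\qquad \phi_D(A)=\operatorname{tr}DV_D(A).$$
The Woodbury identity reads
$$(D^{-1}+A)^{-1}=D-DV_D(A)D.\tag{3.1}$$
Thus $V_D$ and $\phi_D$ are increasing in $A$, $0\le V_D(A)\le A$, and $V_D(A)\le D^{-1}$.

**Lemma 3.2.** *Let $D,Q>0$, and let $C$ depend only on upper bounds for $\|D\|,\|D^{-1}\|,\|Q\|$. The following hold for non-negative definite $A,A',A_u$.*

*(a) $\|V_D(A)-V_D(A')\|_1\le C\|A-A'\|_1$.*

*(b) $\|Q(V_D(A)-V_Q(A))Q\|_1\le C\|A^{1/2}(Q-D)A^{1/2}\|_1$.*

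*(c) If $A=\sum_uA_u$ and $d=\sum_u\phi_D(A_u)-\phi_D(A)$, then*
$$0\le d\le\sum_{u\ne v}\operatorname{tr}A_uDA_vD,\qquad \Big\|V_D(A)-\sum_uV_D(A_u)\Big\|_1\le C(d\operatorname{tr}A)^{1/2}.$$

**Proof.** Part (a) follows from (3.1) and the resolvent identity. For (b), with $R=A^{1/2}$,
$$V_D(A)-V_Q(A)=R(1+RDR)^{-1}\,R(Q-D)R\,(1+RQR)^{-1}R,$$
where $\|R(1+RDR)^{-1}\|\le\|D^{-1}\|^{1/2}$ and $\|(1+RQR)^{-1}RQ\|\le\|Q\|^{1/2}$.

For (c), let $R=(A_1^{1/2},A_2^{1/2},\dots)$. Write $\Gamma=R^*DR=\Gamma_0+\Gamma_1$, with $\Gamma_0$ the block diagonal part, and let $\Lambda=(1+\Gamma_0)^{-1}$. Expanding to second order and using $\operatorname{tr}\Lambda\Gamma_1\Lambda=0$, we get
$$d=\operatorname{tr}(1+\Gamma)^{-1}-\operatorname{tr}\Lambda=\|(1+\Gamma)^{-1/2}\Gamma_1\Lambda\|_2^2\le\|\Gamma_1\|_2^2 .$$
Moreover, $V_D(A)-\sum V_D(A_u)=-R(1+\Gamma)^{-1}\Gamma_1\Lambda R^*$. Since $\|R(1+\Gamma)^{-1/2}\|^2\le\|D^{-1}\|$ and $\|R\|_2^2=\operatorname{tr}A$, Hölder's inequality gives the last bound. ∎

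**Normalization.** Suppose that conditions 1 and 2 hold and that $\|T\|\le\tau$ for some $\tau>0$. Let $r_k'=r_k1(\|r_k\|^2\le1+\tau p/n)$. Taking $B=\mathbf I$ in condition 1 gives $n^{-1}\sum P(r_k'\ne r_k)\to0$. So condition 1 holds for $\sqrt n\,r_k'$, and by boundedness it holds without the minimum. With $T_k'=nEr_k'r_k'^*$, duality gives $n^{-2}\sum\|T_k'-T\|_1\to0$.

Let $\Pi_k=1_{(2\tau,\infty)}(T_k')$ and $r_k''=(1-\Pi_k)r_k'$. Since $\operatorname{tr}\Pi_kT\le\frac12\operatorname{tr}\Pi_kT_k'$,
$$E\|r_k'-r_k''\|^2=n^{-1}\operatorname{tr}\Pi_kT_k'\le2n^{-1}\|T_k'-T\|_1 .$$
By the rank inequality and the resolvent identity, replacing $r_k$ by $r_k''$ changes $m_n(-\eta)$ by $o(1)$ in mean. The replacement does not increase $\alpha_n$, and it does not affect the validity of condition 5 or of any $\mathrm C_h$. We may therefore assume that, for a constant $\kappa\ge\max(1,\tau)$,
$$\|r_k\|^2\le\kappa,\qquad Er_kr_k^*\le\frac\kappa n,\qquad \frac1\kappa\le\frac pn\le\kappa,\tag{3.2}$$
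$$\frac1n\sum_k\sigma_k\to0,\qquad\text{where }\sigma_k=\sup_{\|B\|\le1}\operatorname{Var}(r_k^*Br_k).\tag{3.3}$$

Put $r_k=0$ for $k>n$, and $W_I=\sum_{k\in I}r_kr_k^*$. Let $\mathcal D_j$ be the family of integer intervals $(u2^j,(u+1)2^j]$, $u\ge0$. If $2^j\le n$, at most $2n/2^j$ of them meet $[1,n]$.

**Proposition 3.1.** *Assume (3.2), (3.3) and condition 4, and fix $\eta>0$. Let $D=D_{n,s}$ be non-random with $(\eta+\kappa)^{-1}\le D\le\eta^{-1}$, and set*
$$\epsilon_s=\limsup_n\frac1n\Big\|D^{-1}-\eta-\sum_{I\in\mathcal D_s}EV_D(W_I)\Big\|_1 .$$
*If $\epsilon_s\to0$ as $s\to\infty$, then $\lim_s\limsup_nE|m_n(-\eta)-p^{-1}\operatorname{tr}D|=0$.*

### 3.2. Proof of Proposition 3.1

Fix integers $s\ge i\ge1$ and $K\ge2$. Constants $C$ depend only on $\kappa$ and $\eta$. The symbols $o$ and $O$ refer to $n\to\infty$ with all other parameters fixed. There are four steps.

1. Form $K$ long blocks of bounded norm, separated by gaps.
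2. Transfer the equation for $D$ to the long blocks.
3. Prove a fourth-order estimate for two long blocks.
4. Compare the resolvent with $D$ by induction in both directions of time.

**Step 1. Gaps and truncation.**

Choose $J$ with $n/K\le2^J<2n/K$. The first $K$ intervals of $\mathcal D_J$ are the *blocks*, labelled $a=1,\dots,K$. We use gaps at every scale, as in Merlevède, Peligrad and Rio (2009), and a dyadic recursion in the spirit of Ibragimov (1975).

Discard an index if, for some $j\ge i$, it is among the last $2^{\lfloor j/2\rfloor}$ indices of an interval in $\mathcal D_j$. At most $Cn2^{-i/2}$ indices in $[1,n]$ are discarded. For $j\ge i$, the retained columns on the two sides of a multiple of $2^j$ have mixing coefficient at most
$$\bar\alpha_j=\alpha_n(2^{\lfloor j/2\rfloor}).$$
By condition 4, $\omega_t=\limsup_n\sum_{j\ge t}\bar\alpha_j$ tends to $0$ as $t\to\infty$, and $\bar\alpha_J=o(1)$. Write $\delta_i=2^{-i/2}+\omega_i$ and $M=\kappa4^i$.

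Let $W_I^\circ$ be the sum of $r_kr_k^*$ over the retained $k\in I$. For $I\in\mathcal D_i$, put $Y_I=W_I^\circ$. For a longer dyadic interval $I$ with halves $I',I''$, put
$$A=Y_{I'}+Y_{I''},\qquad Y_I=A1_{[0,M]}(A),\qquad N_I=A-Y_I .$$
Then $Y_I$ is determined by the retained columns in $I$, and
$$0\le Y_I\le W_I^\circ,\quad\|Y_I\|\le M,\quad\|Y_I\|_2^2\le\kappa M|I|,\quad EY_I\le\kappa|I|/n.\tag{3.4}$$
For $I\in\mathcal D_{j+1}$, Lemma 3.1 gives $E\operatorname{tr}Y_{I'}DY_{I''}D\le C(4^j/n+\bar\alpha_jM2^j)$. Hence, for $t\ge i$,
$$\limsup_n\frac1n\sum_{j=t}^{J-1}\sum_{I\in\mathcal D_{j+1}}E\operatorname{tr}Y_{I'}DY_{I''}D\le C(K^{-1}+M\omega_t).\tag{3.5}$$
The same holds with $\mathbf I$ in place of $D$.

Next, since $Y_IN_I=0$,
$$M\operatorname{tr}N_I\le\operatorname{tr}N_I^2=\operatorname{tr}Y_{I'}^2+\operatorname{tr}Y_{I''}^2-\operatorname{tr}Y_I^2+2\operatorname{tr}Y_{I'}Y_{I''}.$$
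Sum over the levels $i+1,\dots,J$. The squares telescope, and those at level $i$ total at most $\kappa^22^in$. Dividing by $M$, using (3.5), and adding the discarded columns, we obtain
$$\limsup_n\frac1nE\operatorname{tr}\Big(B_n-\sum_aY_a\Big)\le C\delta_i.\tag{3.6}$$

We record one consequence. For $\Pi_{a,L}=1_{[0,L]}(W_a^\circ)$,
$$\lim_{L\to\infty}\limsup_n\frac1nE\operatorname{tr}W_a^\circ(1-\Pi_{a,L})=0.\tag{3.7}$$
To see this, repeat the construction with $i'$ in place of $i$, obtaining $Y_a'\le W_a$. If $L\ge2\kappa4^{i'}$, then $\|Y_a'\|\le L/2$, so
$$\operatorname{tr}W_a^\circ(1-\Pi_{a,L})\le2\operatorname{tr}(W_a^\circ-Y_a')(1-\Pi_{a,L})\le2\operatorname{tr}(W_a-Y_a').$$
Apply (3.6) and let $i'\to\infty$.

**Step 2. The equation for long blocks.**

Put $V_a=V_D(Y_a)$ and $\Sigma_a=EV_a$. Then $\|V_a\|\le C$ and $0\le\Sigma_a\le C/K$. We claim that
$$\varrho:=\limsup_n\frac1n\Big\|D^{-1}-\eta-\sum_a\Sigma_a\Big\|_1\le\epsilon_s+C\delta_i+C(\delta_i+K^{-1}+M\omega_s)^{1/2}.\tag{3.8}$$

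Let $A_a=\sum Y_I$ and $d_a=\sum\phi_D(Y_I)-\phi_D(A_a)$, with sums over $I\in\mathcal D_s$, $I\subset a$. We have $Y_a\le A_a\le W_a$. By Lemma 3.2(a),(c), at each node of the dyadic tree
$$\phi_D(Y_{I'})+\phi_D(Y_{I''})-\phi_D(Y_I)\le2\operatorname{tr}Y_{I'}DY_{I''}D+C\operatorname{tr}N_I .$$
Sum over the levels $s+1,\dots,J$. Since $\phi_D(A_a)\ge\phi_D(Y_a)$, (3.5) and (3.6) give
$$\limsup_n n^{-1}\sum_aEd_a\le C(\delta_i+K^{-1}+M\omega_s).$$
By Lemma 3.2(c) and the Cauchy–Schwarz inequality, replacing $\sum_aV_D(A_a)$ by $\sum_{I\in\mathcal D_s}V_D(Y_I)$ costs the last term of (3.8). By Lemma 3.2(a) and (3.6), replacing $Y_a$ by $A_a$, and $Y_I$ by $W_I$, costs $C\delta_i$. This proves (3.8).

**Step 3. A fourth-order estimate.**

Let $a\ne b$. Let $Q$ be Hermitian with $\|Q\|\le1/\eta$, and determined by the retained columns of the blocks strictly between $a$ and $b$. We prove that
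$$\limsup_n\frac1nE\operatorname{tr}\big[(Y_aQY_bQ)^2\big]\le CMK^{-3}.\tag{3.9}$$
The trace is symmetric in $a$ and $b$, so assume $a<b$.

*Splitting a block.* Let $A_u\ge0$ be finitely many random matrices, all determined by the retained columns on one side of block $a$. Suppose $Z=\sum A_u^2$ satisfies $\|Z\|\le\lambda$ for a constant $\lambda$. Put $\Phi(Y)=\sum A_uYA_u$ and $q(Y)=\operatorname{tr}Y\Phi(Y)$. Then, for fixed $t\ge i$,
$$Eq(Y_a)\le\sum_{I\in\mathcal D_t,\,I\subset a}Eq(Y_I)+CK^{-2}E\operatorname{tr}Z+C\lambda M\omega_tn+o(n).\tag{3.10}$$

To prove this, let $I\in\mathcal D_{j+1}$ lie in $a$, and let $I'$ be the half farther from the columns that determine the $A_u$. Since $q$ is increasing on non-negative definite matrices,
$$q(Y_I)\le q(Y_{I'})+q(Y_{I''})+2\operatorname{tr}Y_{I'}\Phi(Y_{I''}).$$
Also $\|\Phi(Y_{I''})\|_2^2\le\|\Phi(Y_{I''})\|\operatorname{tr}\Phi(Y_{I''})\le\lambda^2\kappa M2^j$. Apply Lemma 3.1, first at the midpoint of $I$ and then at the boundary of $a$:
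$$\begin{aligned}E\operatorname{tr}Y_{I'}\Phi(Y_{I''})&\le\frac{\kappa2^j}nE\operatorname{tr}Y_{I''}Z+C\bar\alpha_j\lambda M2^j\\&\le\Big(\frac{\kappa2^j}n\Big)^2E\operatorname{tr}Z+C\bar\alpha_J\lambda2^j\Big(\frac{M2^j}n\Big)^{1/2}+C\bar\alpha_j\lambda M2^j .\end{aligned}$$
Multiplying by $2^{J-j}$ and summing over $t\le j<J$ proves (3.10).

*Splitting both blocks.* First apply (3.10) with the single matrix $QY_bQ$. Here $\lambda=CM^2$ and $\operatorname{tr}Z\le CMn/K$. The sum that remains is $\sum_IE\operatorname{tr}[(Y_IQY_bQ)^2]$.

In this sum replace $Y_I$ by $\hat Y_I=\Pi Y_I\Pi$, where $\Pi=\Pi_{a,L}$. Since $\sum_IY_I\le W_a^\circ$, the Cauchy–Schwarz inequality bounds the error by
$$CM^3\sum_IE\|Y_I-\hat Y_I\|_1\le CM^3\big(nE\operatorname{tr}W_a^\circ(1-\Pi)\big)^{1/2}.$$

Now apply (3.10) to block $b$, with the matrices $Q\hat Y_IQ$. This time $Z\le CM\,Q\Pi W_a^\circ\Pi Q$, so $\lambda=CML$ and again $\operatorname{tr}Z\le CMn/K$. The sum that remains is the expectation of
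$$\sum_{I\subset a,\ I_1\subset b}\operatorname{tr}\big[(\hat Y_IQY_{I_1}Q)^2\big]\le\sum_{I,I_1}\big(\operatorname{tr}\hat Y_IQY_{I_1}Q\big)^2\le4^t\sum_{k\in a,\ l\in b}|v_k^*r_l|^4 .$$
Here $I,I_1\in\mathcal D_t$, $v_k=Q\Pi r_k$, and $k,l$ run over retained indices. It suffices to show that the last sum has mean $o(n)$. Then (3.9) follows on letting $n\to\infty$, $t\to\infty$ and $L\to\infty$, in that order, with the help of (3.7).

*Single columns.* We have $\|v_k\|\le C$ and $\sum v_kv_k^*\le L/\eta^2$. Hence $u(x)=\sum_k|v_k^*x|^4$ is Lipschitz on $\{\|x\|^2\le\kappa\}$, with a constant independent of $n$. Let $\tilde u$ be a copy of this random function that is independent of the columns.

For fixed $L'$, put $x_l=\Pi_{b,L'}r_l$. Then
$$\sum_lu(x_l)=\Big\langle\sum_k(v_kv_k^*)^{\otimes2},\ \sum_l(x_lx_l^*)^{\otimes2}\Big\rangle .$$
The two arguments have squared norms $\sum_{k,k'}|v_k^*v_{k'}|^4=O(n)$ and $\sum_{l,l'}|x_l^*x_{l'}|^4=O(n)$. By Lemma 3.1,
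$$\sum_l\big(Eu(x_l)-E\tilde u(x_l)\big)=O(\bar\alpha_Jn)=o(n).$$
Letting $L'\to\infty$, (3.7) and the Lipschitz bound give $\sum_l(Eu(r_l)-E\tilde u(r_l))=o(n)$.

In $E\tilde u(r_l)$ we may treat the $v_k$ as non-random. For every choice of signs, $B=\sum\pm v_kv_k^*$ has norm at most $L/\eta^2$. Averaging $\operatorname{Var}(r_l^*Br_l)$ over the signs gives $\sum_k\operatorname{Var}(|v_k^*r_l|^2)\le CL^2\sigma_l$. Also $E|v_k^*r_l|^2\le C/n$. Thus $E\tilde u(r_l)\le CL^2\sigma_l+C/n$, and (3.3) completes the proof of (3.9).

**Step 4. Induction in both directions.**

For an interval $S\subset\{1,\dots,K\}$, possibly empty, and $b\notin S$, set
$$G_S=\Big(\eta+\sum_{a\in S}Y_a+\sum_{a\notin S}\Sigma_a\Big)^{-1},\qquad e(S,b)=\limsup_n\frac KnE\big\|Y_b^{1/2}(G_S-D)Y_b^{1/2}\big\|_1 .$$
Let $e_t$ be the maximum of $e(S,b)$ over $|S|=t$ and $b\notin S$. The block $b$ may lie on either side of $S$.

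Fix $S$ and $b$ with $|S|=t$. We remove the blocks of $S$ one at a time, starting at the end farthest from $b$. For $a\in S$, let $S_a$ be the part of $S$ strictly between $a$ and $b$. Put
$$Q_a=(G_{S_a}^{-1}-\Sigma_a)^{-1},\qquad U_a=Q_a(V_a-\Sigma_a)Q_a .$$
Then $0<Q_a\le1/\eta$, and $Q_a$ is determined by the retained columns in $S_a$. Moreover,
$$G_{S_a\cup\{a\}}=Q_a-Q_aV_{Q_a}(Y_a)Q_a,\qquad\|G_{S_a}-Q_a+Q_a\Sigma_aQ_a\|\le CK^{-2}.$$
Using Lemma 3.2(b) and $\|Q_a-G_{S_a}\|\le C/K$, we find
$$\|G_{S_a\cup\{a\}}-G_{S_a}+U_a\|_1\le C\big\|Y_a^{1/2}(G_{S_a}-D)Y_a^{1/2}\big\|_1+CnK^{-2}.$$
The error on the right is tested from the side of $S_a$ opposite to $b$, which is why both directions are needed. Summing over $a$, and bounding $G_\emptyset-D$ by (3.8), we obtain
$$G_S-D=\Delta-\sum_{a\in S}U_a,\qquad\limsup_n\frac1nE\|\Delta\|_1\le C\Big(\varrho+\frac1K+\frac1K\sum_{t'<t}e_{t'}\Big).\tag{3.11}$$

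The matrix $\Delta$ is Hermitian, has norm $O(1)$, and is determined by the retained columns in $S$. By Lemma 3.1 and (3.4),
$$E\|Y_b^{1/2}\Delta Y_b^{1/2}\|_1\le E\operatorname{tr}Y_b|\Delta|\le\frac CKE\|\Delta\|_1+o(n).\tag{3.12}$$

If $a$ is farther from $b$ than $a'$, then
$$E\operatorname{tr}U_aY_bU_{a'}Y_b=E\big\langle V_a-\Sigma_a,\ Q_aY_bU_{a'}Y_bQ_a\big\rangle=o(n).$$
This follows from Lemma 3.1: the first argument is centred, the second is determined by retained columns on one side of block $a$, and both have Hilbert–Schmidt norm $O(\sqrt n)$. For $a=a'$, the inequality $0\le V_a\le Y_a$ and (3.9) give
$$E\operatorname{tr}\big[(U_aY_b)^2\big]\le2E\operatorname{tr}\big[(Y_aQ_aY_bQ_a)^2\big]+CK^{-2}E\operatorname{tr}Y_b^2\le CMnK^{-3}+o(n).$$
Since $Y_b$ has rank at most $2n/K$, it follows that
$$E\Big\|Y_b^{1/2}\sum_aU_aY_b^{1/2}\Big\|_1\le\Big(\frac{2n}K\Big)^{1/2}\Big(\frac{CMn}{K^2}+o(n)\Big)^{1/2}.\tag{3.13}$$

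Combining (3.11)–(3.13), we have
$$e_t\le C\big(\varrho+\sqrt{M/K}\big)+\frac CK\sum_{t'<t}e_{t'} .$$
The discrete Gronwall inequality gives $e_t\le C(\varrho+\sqrt{M/K})$ for all $t<K$.

Finally, (3.11) also holds for $S=\{1,\dots,K\}$, with $S_a=\{a+1,\dots,K\}$. We have $|\operatorname{tr}U_a|\le Cn/K$. For $a<a'$, Lemma 3.1 gives
$$E\operatorname{tr}U_a\operatorname{tr}U_{a'}=E\langle V_a-\Sigma_a,\ Q_a^2\operatorname{tr}U_{a'}\rangle=o(n^2).$$
Hence $E|\sum_a\operatorname{tr}U_a|\le CnK^{-1/2}+o(n)$. Together with (3.6), this yields
$$\limsup_nE|m_n(-\eta)-p^{-1}\operatorname{tr}D|\le C\big(\delta_i+\varrho+\sqrt{M/K}\big).$$
Insert (3.8), and let $K\to\infty$, then $s\to\infty$, then $i\to\infty$. ∎

### 3.3. Proofs of Theorem 1.1, Corollary 1.1 and Theorem 1.3

Let $R_I$ be the matrix with columns $r_k$, $k\in I\cap[1,n]$, so that $V_D(W_I)=R_I(1+R_I^*DR_I)^{-1}R_I^*$.

**Proof of Theorem 1.1.** *Bounded $T$.* Suppose $\|T\|\le\tau$, and normalize the columns. By the intermediate value theorem, there is $e=e(n)\ge0$ such that
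$$D=\big(\eta+T/(1+e)\big)^{-1}\quad\text{satisfies}\quad e=n^{-1}\operatorname{tr}TD .$$
The functions $x\mapsto(\eta+x/(1+e))^{-1}$ are uniformly bounded and uniformly Lipschitz on $[0,\tau]$. They can therefore be approximated uniformly by step functions on a fixed partition. Conditions 1 and 5 then give, for fixed $s$,
$$\sum_{I\in\mathcal D_s}E\|R_I^*DR_I-e\|=o(n).$$
Up to errors $o(n)$ in trace norm, $\sum_IEV_D(W_I)$ thus equals $EB_n/(1+e)$, and hence $T/(1+e)$. So $\epsilon_s=0$, and Proposition 3.1 gives $m_n(-\eta)-p^{-1}\operatorname{tr}D\to0$ in probability.

The same conclusion, with the same $D$, applies to i.i.d. normal columns with covariance $T$. For those columns, Silverstein (1995) shows that conditions 2 and 3 imply $F^{B_n}\to F_{c,H}$ almost surely. Hence, for our array, $m_n(-\eta)$ converges in probability to the Stieltjes transform of $F_{c,H}$ at $-\eta$, for every $\eta>0$. This implies weak convergence in probability.

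*General $T$.* Let $t>0$ be a continuity point of $H$, and let $\Pi=1_{[0,t]}(T)$. The columns $\Pi X_k$ satisfy conditions 1–5 with the bounded matrix $T\Pi$. By the rank inequality, projecting the columns changes $F^{B_n}$ uniformly by at most $1-H(t)+o(1)$. The same is true of the normal model, and the two projected models have the same limit. Let $t\to\infty$.

*Necessity for $T=\mathbf I$.* We use strict concavity, an idea taken from Yaskov (2015, 2016). Normalize the columns, and suppose $F^{B_n}\to F_{c,H}$ in probability. By Brouwer's theorem, the equation
$$D^{-1}=\eta+\sum_{I\in\mathcal D_s}EV_D(W_I)$$
has a solution with $(\eta+\kappa)^{-1}\le D\le\eta^{-1}$. Below, limits are taken as $n\to\infty$ and then $s\to\infty$.

Let $m$ be the Stieltjes transform of $F_{c,H}$, and put $e=cm(-\eta)$ and $\varphi(x)=x/(1+x)$. Equation (1.1) says that $c-\eta e=\varphi(e)$. Proposition 3.1 gives $n^{-1}\operatorname{tr}D\to e$. Let $\nu$ be the expected empirical distribution of the $n$ eigenvalues of the matrices $R_I^*DR_I$, $I\in\mathcal D_s$. Then
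$$\int x\,d\nu=\frac1n\operatorname{tr}DEB_n\to e,\qquad\int\varphi\,d\nu=\frac{p-\eta\operatorname{tr}D}n\to\varphi(e).$$
Since
$$\varphi(e)+\varphi'(e)(x-e)-\varphi(x)=\frac{(x-e)^2}{(1+e)^2(1+x)},$$
the Cauchy–Schwarz inequality gives $\int|x-e|\,d\nu\to0$. In other words, $n^{-1}\sum_IE\|R_I^*DR_I-e\|_1\to0$.

The absolute sum of any superdiagonal of a matrix is at most its trace norm, and at most $hn2^{-s}$ pairs $(k,k+h)$ straddle two intervals. Thus $n^{-1}\sum_kE|r_k^*Dr_{k+h}|\to0$. As $\|\eta D-1\|\le\kappa/\eta$, we get $\limsup_nn^{-1}\sum_kE|r_k^*r_{k+h}|\le\kappa^2/\eta$. Let $\eta\to\infty$. ∎

**Proof of Corollary 1.1.** Project the columns by $1_{[0,t]}(T)$ and normalize them. Lemma 3.1, applied to $r_kr_k^*$ and $r_{k+h}r_{k+h}^*$, gives
$$E|r_k^*r_{k+h}|^2\le\kappa^2p/n^2+8\kappa^2\alpha_n(1)\to0 .$$
This proves condition 5. For the second assertion, note that $\sum_j\alpha_n(2^j)\le(1+\log_2n)\alpha_n(1)$. ∎

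**Proof of Theorem 1.3.** Write (1.3) as $D=\Psi(D)$. The map $\Psi$ is continuous and increasing, with values in $\{(\eta+\tau)^{-1}\le D\le\eta^{-1}\}$. Brouwer's theorem gives a solution. Also $\Psi(tD)<t\Psi(D)$ for $t>1$. If $D,D'$ are solutions, the least $t$ with $D\le tD'$ therefore cannot exceed $1$. By symmetry, $D=D'$.

Normalize the columns, and let $\ell=2^s$. Put
$$e(\theta)=n^{-1}\operatorname{tr}S_n(\theta)D,\quad\gamma_h=n^{-1}\operatorname{tr}T_hD,\quad\Gamma=(\gamma_{l-k})_{k,l\le\ell}\ge0,\quad\Lambda=(1+\Gamma)^{-1}.$$
The conditions $\mathrm C_h(T_h)$ give $\sum_IE\|R_I^*DR_I-\Gamma\|=o(n)$, the sum being over the $I\in\mathcal D_s$ contained in $[1,n]$. They also give $\sum_k\|Er_{k+h}r_k^*-T_h/n\|_1=o(n)$. Up to $o(n)$ in trace norm, $\sum_IEV_D(W_I)$ therefore equals
$$\frac1\ell\sum_{k,l}\Lambda_{kl}T_{k-l}=\int_0^1(w_\theta^*\Lambda w_\theta)S_n(\theta)\,d\theta,\qquad w_\theta=\ell^{-1/2}(e^{-2\pi \mathrm ik\theta})_{k\le\ell}.$$
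Now $|w_\theta^*\Lambda w_\theta-(1+e(\theta))^{-1}|\le\|(\Gamma-e(\theta))w_\theta\|$. By Parseval's identity,
$$\int_0^1\|(\Gamma-e(\theta))w_\theta\|^2d\theta=\sum_h\min\Big(1,\frac{|h|}\ell\Big)|\gamma_h|^2\le\frac C{\sqrt\ell}+\frac Cn\sum_{|h|>\sqrt\ell}\|T_h\|_2^2 .$$
So (1.2) gives $\epsilon_s\to0$, and Proposition 3.1 applies. For the last assertion, no mass escapes to infinity, because $\eta p^{-1}\operatorname{tr}D_n(\eta)\ge\eta/(\eta+\tau)$. ∎

### 3.4. Proofs of Theorem 1.2 and Corollary 1.2

**Proof of Theorem 1.2.**

**Step 1. Construction.**

Let $N_j=\lceil7\cdot2^j/a_n(2^j)\rceil$. We define random Gram matrices $\Gamma_j$ of $2^j$ unit vectors, starting from $\Gamma_0=(1)$. Take two independent copies of $\Gamma_{j-1}$, and realize each by a family of vectors in $\mathbb R^{N_j}$. Rotate the two families by independent Haar orthogonal matrices, and let $\Gamma_j$ be the Gram matrix of their concatenation. It is almost surely non-singular.

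Choose $J$ with $2^{J-1}<n\le2^J$. Given $\Gamma=\Gamma_J$, let $\mathcal X$ be a $p\times2^J$ matrix with independent $N(0,\Gamma)$ rows. Its columns $X_k$ are standard normal, and we use the first $n$ of them. For $k\ne l$ we have $E\Gamma_{kl}^2=1/N_j$ for some $j$. Hence, for $\|B\|\le1$,
$$E|X_k^TBX_l|^2\le p+(p^2+2p)E\Gamma_{kl}^2\le p+3p^2a_n(1)=o(n^2).$$

**Step 2. Correlation created at one level.**

For an index set $A$, let $\mathcal G_A$ be generated by the principal submatrix $\Gamma_A$ and the columns $X_k$, $k\in A$. In Steps 2 and 3, norms of random variables are $L^2$ norms.

Let $I\in\mathcal D_j$ have halves $I',I''$, in either order, and let $P,F\subset I'$ be disjoint. Suppose $f\in L^2(\mathcal G_{P\cup I''})$, $E(f|\mathcal G_P)=0$, and $g\in L^2(\mathcal G_F)$. We claim that
$$|Efg|\le\frac{2\sqrt{|F||I''|}}{N_j}\|f\|\|g\|.\tag{3.14}$$

We may assume $F\neq\emptyset$. Write $N=N_j$. Realize the columns in $I$ as $X_k=Ze_k$, where the $e_k\in\mathbb R^N$ form the two families and $Z$ is an independent standard normal matrix. Only the relative rotation of the two families matters. So we may take them independent, with $(e_k)_{k\in P}$ given by the Cholesky factor of $\Gamma_P$ in the first $|P|$ coordinates, and with the law of each family invariant under orthogonal maps of the other $N-|P|$ coordinates. Split $Z=(Z_1,Z_2)$ accordingly. Then $\mathcal G_P=\sigma(\Gamma_P,Z_1)$, and $f,g$ are conditionally independent given $\mathcal H=\sigma(\Gamma_P,Z)$.

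Let $A$ be $F$ or $I''$, and let $u\in L^2(\mathcal G_{P\cup A})$. Denote the top $|P|$ rows of $(e_k)_{k\in A}$ by $y$, and write the remaining rows in polar form $Uz$. Here $U$ is a uniformly distributed orthonormal frame. The objects $\zeta=(\Gamma_P,y,z,Z_1)$, $Z_2$ and $U$ are independent, and $u=\psi(\zeta,Z_2U)$ for some $\psi$.

A Haar matrix of order $N-|P|$ contains
$$q_A=\lfloor(N-|P|)/|A|\rfloor\ge N/(2|A|)$$
disjoint groups of columns $U_v$, each distributed as $U$. The matrices $Z_2U_v$ are i.i.d. and independent of $\zeta$, and
$$E(u|\zeta,Z_2)=E\Big(\frac1{q_A}\sum_v\psi(\zeta,Z_2U_v)\,\Big|\,\zeta,Z_2\Big).$$
Therefore $\|E(u|\zeta,Z_2)-E(u|\zeta)\|^2\le\|u\|^2/q_A$; compare Dembo, Kagan and Shepp (2001). Conditioning on $\mathcal H$, and using the independence of $Z_2$ and $\zeta$, we get
$$\|E(u|\mathcal H)-E(u|\mathcal G_P)\|^2\le\|u\|^2/q_A .$$
Since $Efg=E[E(f|\mathcal H)\{E(g|\mathcal H)-E(g|\mathcal G_P)\}]$, this proves (3.14).

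**Step 3. The mixing coefficients.**

Let $f$ and $g$ be centred square-integrable functions of $(X_1,\dots,X_k)$ and $(X_{k+m},\dots,X_n)$, respectively. Choose $d$ with $2^d\le m<2^{d+1}$, and a multiple $k'$ of $2^d$ in $[k,k+m)$. For $d\le j\le J$, let $I_j\in\mathcal D_j$ contain $k'+1$. Put $P_j=I_j\cap[1,k']$ and $F_j=I_j\setminus P_j$, with $P_{d-1}=F_{d-1}=\emptyset$.

We have orthogonal decompositions $f=\sum f_j$ and $g=\sum g_j$, where
$$f_j=E(f|\mathcal G_{P_j})-E(f|\mathcal G_{P_{j-1}}),\qquad g_j=E(g|\mathcal G_{F_j})-E(g|\mathcal G_{F_{j-1}}).$$
At each level only one of $P_j,F_j$ grows, so $f_jg_j=0$. If $d\le i<j$ and $f_j\ne0$, then (3.14) applies with $P=P_{j-1}$, $F=F_i$ and $I''=I_j\setminus I_{j-1}$. As $2^j>m$, it gives
$$|Ef_jg_i|\le\frac{\sqrt2}7\,a_n(m)\,2^{-(j-i)/2}\|f_j\|\|g_i\|.$$
The same bound holds with $f$ and $g$ interchanged. Since $2\sqrt2\sum_{h\ge1}2^{-h/2}<7$, summation gives $|Efg|\le a_n(m)\|f\|\|g\|$. Taking centred indicators shows that $\alpha_n(m)\le a_n(m)$.

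**Step 4. Collapse of the spectrum.**

With $\varphi(x)=x/(1+x)$, put
$$u_j=2^{-j}E\operatorname{tr}\varphi(\Gamma_j),\qquad w_j=2^{-j}E\log\det(1+\Gamma_j).$$
By Lemma 3.2(c) with $D=\mathbf I$, the sequence $u_j$ is non-increasing.

Let $R',R''$ be the matrices formed by the two rotated families at level $j$, with Gram matrices $\Gamma',\Gamma''$. Set $\Xi=(1+\Gamma')^{-1/2}R'^TR''(1+\Gamma'')^{-1/2}$. Then
$$\det(1+\Gamma_j)=\det(1+\Gamma')\det(1+\Gamma'')\det(1-\Xi\Xi^T),$$
and $\log\det(1-\Xi\Xi^T)\le-\|\Xi\|_2^2$. The matrices $R'(1+\Gamma')^{-1}R'^T$ and $R''(1+\Gamma'')^{-1}R''^T$ are independent, each with mean $2^{j-1}u_{j-1}N_j^{-1}\mathbf I$. Hence $E\|\Xi\|_2^2=4^{j-1}u_{j-1}^2/N_j$. As $N_j\le8\cdot2^j/a_n(2^j)$,
$$w_j\le w_{j-1}-a_n(2^j)u_{j-1}^2/32 .$$
Now $w_0=\log2$ and $w_J\ge0$, so $u_J^2\sum_{j=1}^Ja_n(2^j)\le32\log2$. Thus $u_J\to0$.

By monotonicity, and by Jensen's inequality conditionally on $\Gamma$,
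$$E\operatorname{tr}\varphi(B_n)\le E\operatorname{tr}\varphi(\mathcal X^T\mathcal X/n)\le E\operatorname{tr}\varphi(p\Gamma/n)\le\max(1,p/n)\,2^Ju_J=o(n).$$
So $\int\varphi\,dF^{B_n}\to0$ in mean, which proves the theorem. ∎

**Proof of Corollary 1.2.** Since $a$ is non-increasing, $\sum a(m)/m$ and $\sum a(2^j)$ converge or diverge together. If they converge, condition 4 holds and Theorem 1.1 applies.

If they diverge, then $\sum_j\min\{a(2^j),\epsilon\}=\infty$ for each $\epsilon>0$. So $a_n=\min\{a,\epsilon_n\}$ satisfies the hypotheses of Theorem 1.2 when $\epsilon_n\in(0,1]$ tends to $0$ slowly enough. The resulting array satisfies conditions 1, 2, 3 and 5 with $T=\mathbf I$, and its LSD is not the Marčenko–Pastur law. ∎
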